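# Marginal irrelevance of learning in the critical Ising model and the deformed toric code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observing every bond energy of the two-dimensional Ising model through noise reveals an extensive amount of information. Replica field theory predicts that, at the critical temperature, this information fades logarithmically at long distances. We prove this prediction on the square lattice for binary measurements of any strength $\gamma\le0.38$. In a large $d\times d$ square, the information gained about the domain wall is bounded above and below by constant multiples of $\gamma^2/(1+\gamma^2\log d)$, which is the form of the one-loop running coupling. This is also the coherent information that the critical deformed toric code loses to the measurement. In the same range of $\gamma$, macroscopic random-cluster crossings in the bulk become independent of the record, and the Edwards–Anderson exponent keeps its unmeasured value $1/2$. On a free boundary, the Edwards–Anderson correlator gains exactly one power of $\log d$. The proofs use no expansion in $\gamma$. They compare the binary measurement with a stronger one, whose outcomes are Beta distributed and obey an exact Ward identity.

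---

Local observations of a critical system can have long-range consequences. Whether they do depends on how the measurement strength flows under renormalization. For bond-energy measurements of the planar Ising model, Pütz, Garratt, Nishimori, Trebst and Zhu [1] and Nahum and Jacobsen [2] found a marginal flow, $dg/d\log d\propto-g^2$ with $g\propto\gamma^2$. They concluded that weak learning leaves the Ising fixed point unchanged, and Ref. [1] located a tricritical point at $\gamma_T\approx0.598$ numerically. This point was later identified with a higher Nishimori point [3, 4]. The flow below it has rested on perturbation theory and a replica limit.

The stability of the paramagnet is elementary. For $\gamma\le\tanh\beta$ the posterior is ferromagnetic, so the mean square of a posterior correlation is at most its prior value. This bound does not decide the flow at $\beta_c$. It also holds when one observes the entire Fortuin–Kasteleyn (FK) configuration, which reveals every crossing.

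The closest rigorous result known to us is due to Mahfouf [5]. He controls a random environment in which the Ising fermions are martingales, as they are under learning, at a strength that vanishes as an inverse power of $\log d$. For independent weak bond disorder, quenched conformal invariance and a logarithmic correction conditional on stated reference estimates are obtained in Ref. [6]. Those results do not cover a measurement record, which has power-law correlations and corresponds to a different replica limit.

Here we prove marginal irrelevance at fixed strength, with the sharp rate. A Ward identity shows that the variance of the posterior crossing probability, multiplied by a boundary Edwards–Anderson sum, stays bounded. A linear estimator then shows that this sum grows like $\log d$.

***Classical learning problem.—*** A *rectangle* consists of $n\times h$ spins and two further spins $\sigma_L,\sigma_R$, joined to every site of the left and right columns respectively. The top and bottom are free, and all couplings equal $\beta_c=\frac12\log(1+\sqrt2)$. Write $\sigma_e$ for the product of the spins on an edge $e$. Every edge is measured independently, with
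$$P(s_e|\sigma)=\tfrac12(1+\gamma s_e\sigma_e),\qquad s_e=\pm1 .$$
The posterior $\langle\cdot\rangle_s$ has couplings $\beta_c+s_e\operatorname{artanh}\gamma$, and $[\cdot]$ is the average over $s$. Put $C_s=\langle\sigma_L\sigma_R\rangle_s$ and $\bar C=[C_s]=\langle\sigma_L\sigma_R\rangle$. The domain wall entropy of Ref. [1] is $I_c(\gamma)=[h_2((1+C_s)/2)]$, where $h_2$ is the binary entropy.

**Theorem 1.** *There are absolute constants $c,K,d_0>0$ such that, in the $d\times d$ square with $d\ge d_0$ and for all $0<\gamma\le0.38$,*
$$\frac{c\,\gamma^2}{1+\gamma^2\log d}\le\big[(C_s-\bar C)^2\big]\le\frac{K\gamma^2}{1+\gamma^2\log d}.$$
*The same bounds hold for $I_c(0)-I_c(\gamma)$.*

Let $\mathcal I$ be the set of top sites within distance $\ell=\lfloor\min(n,h)/100\rfloor$ of the midpoint of the top side. Without measurement, $\sum_{x\in\mathcal I}\langle\sigma_x\sigma_L\rangle^2$ is of order one.

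**Theorem 2.** *Fix $0<\gamma\le0.38$. In the $d\times d$ square with $d$ large,*
$$c_\gamma\log d\le\sum_{x\in\mathcal I}\big[\langle\sigma_x\sigma_L\rangle_s^2\big]\le K\log d,\qquad c_\gamma>0.$$

Let $\phi$ and $\phi_s$ be the FK measures of the prior and the posterior. A *quad* is a Jordan polygon with four marked boundary points.

**Theorem 3.** *Fix $0<\gamma\le0.38$.*

*(a) Rescale the $d\times d$ square to the unit square and fix finitely many quads in its interior. If the event $A$ is determined by which of them are crossed, then $\phi_s(A)-\phi(A)\to0$ in probability.*

*(b) For the critical model on $\mathbb Z^2$, $[\langle\sigma_i\sigma_j\rangle_s^2]=|i-j|^{-1/2+o(1)}$.*

Below, aspect ratios stay in a fixed compact range and $d=\min(n,h)$ is large. The constants $c,K$ may depend on that range. "Increasing" means nondecreasing, and "whp" means with probability tending to one.

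We use the Griffiths and FKG inequalities, monotonicity in boundary conditions, and three facts about the *unmeasured* critical model.

**(F1)** Rectangles are crossed with probability bounded away from $0$ and $1$, under any boundary condition [7]. We also use the following standard consequences.

- *Mixing.* For $r'\ge2r$, changing the boundary condition at radius $r'$ changes the probability of any configuration within radius $r$ by a factor at most $1+K(r/r')^c$. The same holds for half-boxes on a free side. It holds with a constant factor for an annulus inside one with doubled outer and halved inner radius.
- *Regularity.* The number of clusters crossing a fixed annulus is tight. A small deformation of a quad changes its crossing event with small probability, uniformly in $d$.
- *Arm exponents* [7]. An annulus of radii ratio $m$ is crossed with probability of order $m^{-1/8}$. A site on a free side is connected to distance $r$ with probability of order $r^{-1/2}$.

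**(F2)** In the square, $\langle\sigma_L\sigma_R;\sigma_e\rangle\ge c/d$ for the horizontal edges of a fixed macroscopic interior box. This covariance is comparable to the mixing rate [8, Sec. 4], which has order $1/d$ [9]. The bound also follows from the explicit scaling limits in Ref. [10].

**(F3)** Along any subsequential scaling limit, the crossing of a fixed annulus can be approximated, with arbitrarily small error probability, by events as in Theorem 3(a) [11, Lemma 2.4].

***An exactly solvable measurement.—*** Let each edge report a number $J_e>0$, with density proportional to $e^{J_e\sigma_e}(\sinh2J_e)^{-3/4}$. Equivalently,
$$e^{-4J_e}\sim\mathrm{Beta}\big(\tfrac38-\tfrac14\sigma_e,\ \tfrac14\big).$$
The ratio of the two normalizing constants is
$$\frac{B(\frac18,\frac14)}{B(\frac58,\frac14)}=\frac{\sin(3\pi/8)}{\sin(\pi/8)}=e^{2\beta_c}.$$
Hence the posterior is the Ising model with couplings $J$ and partition function $\mathcal Z(J)$. The record has density
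$$\mu(J)\propto\mathcal Z(J)\prod_e(\sinh2J_e)^{-3/4}.\tag{1}$$
We write $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ for averages under $\mu$, and $\partial_e=\partial/\partial J_e$. This measurement has three useful properties.

*It simulates the binary measurement.* The test that guesses $\sigma_e=+1$ when $e^{-4J_e}<0.6$ has error probabilities $0.3009\ldots$ and $0.3095\ldots$, by the power series of the incomplete Beta function. Both are below $0.31$. So for $\gamma\le0.38$ the outcome $s_e$ can be produced from $J_e$ and independent randomness. Posterior means given $s$ are then conditional averages of posterior means given $J$.

*It is monotone.* The second Griffiths inequality gives $\partial_e\partial_f\log\mu\ge0$ for $e\neq f$, so $\mu$ satisfies FKG. Integrating out $J_e$ replaces it by $\beta_c$. Adding a ferromagnetic edge or identifying two spins multiplies $\mu$ by an increasing function. Thus the record on a subgraph stochastically dominates that of the same subgraph with a free cut, and is dominated by that with a wired cut. We call this *domination*.

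*It is a local observation of the FK configuration.* Let $\omega\sim\phi$. Draw the $J_e$ independently, with density proportional to $e^{-J}(\sinh 2J)^{-3/4}$ on closed edges and to $\sinh J\,(\sinh2J)^{-3/4}$ on open edges. Then $J\sim\mu$, and the law of $\omega$ given $J$ is the FK measure $\phi_J$. Conditioning only on $s$ gives $\phi_s$. In particular, both records inherit mixing from $\phi$.

***Ward identity.—*** Put $C=\langle\sigma_L\sigma_R\rangle_J$, $u_x=\langle\sigma_x\sigma_L\rangle_J$ and $\tilde u_x=\langle\sigma_x\sigma_R\rangle_J$. Define
$$q_x=\frac{u_x^2+\tilde u_x^2}{1+C^2},\qquad\rho_x=\frac{\min(u_x-C\tilde u_x,\ \tilde u_x-Cu_x)^2}{(1+C^2)^2}.$$

The Kramers–Wannier dual is again a rectangle. Its couplings satisfy $\sinh2J_e^*\sinh2J_e=1$, and its two extra spins are the top and bottom faces. For a face $f$ along the left or right side, let $q_f^*$ be the dual counterpart of $q_x$. Set
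$$M=\sum_{x\ \rm top}q_x+\sum_{x\ \rm bottom}q_x-\sum_{f\ \rm left,\,right}q_f^* .$$

**Proposition 4.** *There are bounded smooth functions $w_e(J)\ge0$ such that the vector field $U=\sum_ew_e\tanh(2J_e)\,\partial_e$ satisfies*
$$UC=\frac{4C(1-C^2)}{1+C^2},\qquad Uq_x\le8q_x\quad(x\text{ on the top}).\tag{2}$$
*With $b=(1-10C^2+5C^4)/(1+C^2)^2$, every bounded smooth $F(J)$ with bounded derivatives satisfies*
$$\mathbb E(FM)=2\,\mathbb E(UF)+2\,\mathbb E(Fb).\tag{3}$$
*If all couplings lie in $[0.04,0.85]$, then $\partial_eC\le Kw_e$.*

The generator in the proof is modeled on the bilocal charges of Yangian symmetry [12], and Beta integrals of the type (1) occur in the spinorial $R$-matrix [13]. The first identity in (2) is a form of the additivity of area in Chelkak's s-embeddings [14]. The field $U$ was suggested by the Lorentzian geometry of those embeddings [14, 15]. The proof in the End Matter is independent of these works.

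The identity is useful because $M$ is monotone.

**Lemma 5.** *For every edge, $|\partial_e\rho_x|\le\partial_eq_x$ and $4\rho_x\,\partial_eC\le\partial_eq_x$.*

Apply the lemma also to the dual rectangle. Every term of $M$, taken with its sign, is then increasing in $J$. Let
$$W=\sum_{x\in\mathcal I}q_x,\qquad\Pi=\sum_{x\in\mathcal I}\rho_x .$$
The functions $M-W$ and $W\pm\Pi$ are increasing. Taking $F=1$, $C$ and $W$ in (3), and using FKG, gives
$$\operatorname{Cov}(C,W)\le\operatorname{Cov}(C,M)\le K,\tag{4}$$
$$\operatorname{Var}\Pi\le\operatorname{Var}W\le\operatorname{Cov}(W,M)\le K\,\mathbb EW.\tag{5}$$
The first inequality in (5) is $\operatorname{Cov}(W+\Pi,W-\Pi)\ge0$, a device due to Newman [16].

***Marginal irrelevance of weak measurement.—*** We need two more estimates. The first is proved in the Supplemental Material and the second in the End Matter.

**Proposition 6.** *For $0<\gamma\le0.38$ and $x\in\mathcal I$, $[\langle\sigma_x\sigma_L\rangle_s^2]\ge c_\gamma(\log d)/d$. Consequently $\mathbb EW\ge c\log d$.*

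**Proposition 7.** *$\mathbb E\Pi\ge c\,\mathbb EW$.*

*Proof of Theorems 1 and 2.* By Lemma 5, the function $2W-\Pi\,(C-\bar C)$ is increasing. Its covariance with $C$ is nonnegative, so (4) gives $\mathbb E(\Pi\,(C-\bar C)^2)\le K$. Cauchy–Schwarz and (5) now give
$$\mathbb E\Pi\,\operatorname{Var}C\le K+\sqrt{\operatorname{Var}\Pi\,\operatorname{Var}C}\le K+K\sqrt{\mathbb EW\,\operatorname{Var}C}.$$
With Proposition 7, this implies
$$\mathbb EW\cdot\operatorname{Var}C\le K.\tag{6}$$
Proposition 6 therefore yields
$$[(C_s-\bar C)^2]\le\operatorname{Var}C\le K/\log d .$$

Next we prove the bound $K\gamma^2$. Reveal each $s_e$ at an independent uniform time in $[0,1]$. The posterior couplings stay in $[0.04,0.85]$, so Proposition 4 gives, at every time,
$$\sum_e(\partial_eC)^2\le K\,UC\le K.$$
Orthogonality of martingale increments gives
$$[(C_s-\bar C)^2]=\int_0^1\sum_e[\Delta_e(t)^2]\,dt .$$
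Here $\Delta_e(t)$ is the difference between the posterior means with and without $s_e$, given the rest of the record at time $t$. Since $\mathcal Z^2\partial_eC$ does not depend on $J_e$, we have $|\Delta_e(t)|\le K\gamma\,\partial_eC$, evaluated at the time-$t$ couplings. Thus $[(C_s-\bar C)^2]\le K\gamma^2$. The two upper bounds together give the one in Theorem 1.

For the lower bound, let $X$ be the sum of $s_e$ over the edges in (F2). The covariance of $X$ and $C_s$ equals $\gamma\sum_e\langle\sigma_L\sigma_R;\sigma_e\rangle\ge c\gamma d$. By mixing and Eq. (16) below, the variance of $X$ is at most $Kd^2(1+\gamma^2\log d)$. Cauchy–Schwarz gives the lower bound.

The difference $I_c(0)-I_c(\gamma)$ is the mean relative entropy of the posterior law of $\sigma_L\sigma_R$ with respect to its prior law. It lies between $[(C_s-\bar C)^2]/(2\log2)$ and $[(C_s-\bar C)^2]/((1-\bar C^2)\log2)$. Since $\bar C\le1-c$ by (F1), Theorem 1 follows.

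The lower bound in Theorem 2 is Proposition 6. For the upper bound, Theorem 1 at $\gamma=0.38$ gives $\operatorname{Var}C\ge c/\log d$. Hence $\mathbb EW\le K\log d$ by (6), and $[\langle\sigma_x\sigma_L\rangle_s^2]\le\mathbb Eu_x^2\le2\,\mathbb Eq_x$. ∎

***Deformed toric code.—*** Under the duality of Ref. [1], $I_c$ is the coherent information of a deformed surface code after weak $Z$ measurements on all qubits. Theorem 1 says that at the critical deformation, a measurement of fixed strength $0<\gamma\le0.38$ removes an amount of order $1/\log d$. The loss vanishes for large codes, but only logarithmically. The theorem also exhibits the crossover scale $\log d\sim\gamma^{-2}$, beyond which the order of the loss no longer depends on $\gamma$.

Our range of $\gamma$ is set by the comparison with (1) and does not reach the numerical tricritical point. We also do not determine the amplitude of the $1/\log d$ law or the logarithmic correction to the bulk correlator.

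## End Matter

***Proof of the Ward identity.—*** We use the transfer matrix [17] on sites $0,\dots,n+1$, with the end sites carrying $\sigma_L$ and $\sigma_R$. In terms of Pauli matrices, define
$$\psi_{2j}=\mathsf X_0\cdots\mathsf X_{j-1}\mathsf Z_j,\qquad\psi_{2j+1}=\psi_{2j}\mathsf X_j .$$
These operators anticommute and satisfy
$$\psi_k^2=\eta_k:=(-1)^k,\qquad\psi_{2j}\psi_{2j+1}=\mathsf X_j,\qquad\psi_{2j+1}\psi_{2j+2}=\mathsf Z_j\mathsf Z_{j+1}.$$

Each edge is a gate $g=\exp(\kappa\psi_k\psi_{k+1})$. Horizontal edges have $k$ odd and $\kappa=J_e$. Vertical edges have $k$ even and $\kappa=J_e^*$. Let $\mathcal T$ be the product of the gates from bottom to top, and put $|+\rangle=\sum_\sigma|\sigma\rangle$ and $z=\langle+|\mathcal T|+\rangle$. Then
$$\mathcal Z=z\prod_{e\ \rm vertical}(2\sinh2J_e)^{1/2}.$$

Both $\psi_0$ and $\psi_N$, where $N=2n+3$, commute with all gates. At each position between gates, define for $1\le k\le2n+2$
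$$\xi_k=\eta_k\langle\psi_0\psi_k\rangle,\qquad\tilde\xi_k=\eta_k\langle\psi_k\psi_N\rangle .$$
The brackets mean insertion into $\langle+|\mathcal T|+\rangle$ at that position, followed by division by $z$. These insertions only multiply by spins and flip signs of couplings, so the values are at most one in absolute value. In Steps 1–3, $\xi$ stands for either vector.

*Step 1: one gate.* Crossing a gate changes two components:
$$\xi'_k=\xi_k\cosh2\kappa-\eta_k\xi_{k+1}\sinh2\kappa,\qquad\xi'_{k+1}=\xi_{k+1}\cosh2\kappa-\eta_k\xi_k\sinh2\kappa.\tag{7}$$
Equivalently, $g\,(\sum_l\xi_l\psi_l)=(\sum_l\xi'_l\psi_l)\,g$. Put
$$v_e=\xi_k^2+\xi_{k+1}'^2=\xi_k'^2+\xi_{k+1}^2 .$$
Equation (7) gives $\xi'_k\xi'_{k+1}-\xi_k\xi_{k+1}=-\eta_kv_e\tanh2\kappa$.

Consider the operator $\mathcal A(\xi)=\sum_{l<l'}\xi_l\xi_{l'}\psi_l\psi_{l'}$. Conjugation by $g$ carries its terms to those of $\mathcal A(\xi')$, except for the $(k,k+1)$ term, which is unchanged. Therefore
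$$\mathcal A(\xi')g-g\mathcal A(\xi)=-\eta_kv_e\tanh(2\kappa)\,\partial_\kappa g=v_e\tanh(2J_e)\,\partial_eg .$$
For vertical edges we used $\tanh(2J^*)\partial_{J^*}=-\tanh(2J)\partial_J$. With $V=\sum_ev_e\tanh(2J_e)\partial_e$, the sum over gates telescopes:
$$V\mathcal T=\mathcal A^{\rm top}\mathcal T-\mathcal T\mathcal A^{\rm bot}.\tag{8}$$

*Step 2: the boundary.* Let $(\alpha,m_j,\alpha')=(1,u_j,C)$ for the first vector and $(C,\tilde u_j,1)$ for the second, where $j$ runs over the relevant boundary row. We have
$$\psi_{2j}|+\rangle=\psi_{2j+1}|+\rangle=\mathsf Z_j|+\rangle,\qquad\langle+|\psi_{2j}=-\langle+|\psi_{2j+1}=\langle+|\mathsf Z_j .$$
So $\sum_k\xi_k\psi_k$ equals
$$-\alpha\psi_1+\sum_{j=1}^nm_j(\psi_{2j}-\psi_{2j+1})+\alpha'\psi_{2n+2}\quad\text{at the bottom},$$
$$\pm\Big(\alpha\psi_1+\sum_{j=1}^nm_jD_j+\alpha'\psi_{2n+2}\Big)\quad\text{at the top},$$
where $D_j=\psi_{2j}+\psi_{2j+1}$.

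The combinations $\psi_{2j}-\psi_{2j+1}$ annihilate $|+\rangle$, and the $D_j$ annihilate $\langle+|$. Cross terms containing them drop out of $\mathcal A$. Let $\Sigma_{\rm t}$ and $\Sigma_{\rm b}$ be the sums of $m_j^2$ on the top and bottom. Since $\alpha\alpha'=C$,
$$\mathcal A^{\rm bot}|+\rangle=-(\Sigma_{\rm b}+C\mathsf Z_L\mathsf Z_R)|+\rangle,\qquad\langle+|\mathcal A^{\rm top}=\langle+|(\Sigma_{\rm t}+C\mathsf Z_L\mathsf Z_R).$$
The second formula also holds with $\langle+|\mathsf Z_L\mathsf Z_R$ in place of $\langle+|$. Thus (8) gives
$$V\log z=\Sigma_{\rm t}+\Sigma_{\rm b}+2C^2,\qquad VC=2C(1-C^2).\tag{9}$$

Now let $\langle\chi|$ be $\langle+|\mathsf Z_i\mathsf Z_L$ or $\langle+|\mathsf Z_i\mathsf Z_R$. It is annihilated by $D_j$ for $j\ne i$, and $\mathsf X_i$ acts on it as $-1$. The operators $\psi_1D_i$, $D_i\psi_{2n+2}$ and $\psi_1\psi_{2n+2}$ act on it as $2\mathsf Z_L\mathsf Z_i$, $2\mathsf Z_i\mathsf Z_R$ and $-\mathsf Z_L\mathsf Z_R$. Hence
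$$\langle\chi|\mathcal A^{\rm top}=\langle\chi|\big(\Sigma_{\rm t}-2m_i^2-C\mathsf Z_L\mathsf Z_R+2m_i\mathsf Z_i(\alpha\mathsf Z_L+\alpha'\mathsf Z_R)\big).$$
Together with (8) and (9), this gives
$$\begin{aligned}Vu_i&=2m_i(\alpha+\alpha'C)-2(m_i^2+C^2)u_i,\\V\tilde u_i&=2m_i(\alpha C+\alpha')-2(m_i^2+C^2)\tilde u_i.\end{aligned}\tag{10}$$

*Step 3: the divergence.* Expand $g=\cosh\kappa+\psi_k\psi_{k+1}\sinh\kappa$. For some $a,a'$ independent of $\kappa$,
$$z\xi_k=\pm(a\cosh\kappa-\eta_ka'\sinh\kappa),\qquad z\xi'_{k+1}=\pm(a'\cosh\kappa+\eta_ka\sinh\kappa).$$
Thus $z^2v_e=(a^2+a'^2)\cosh2\kappa$. For either orientation of $e$, it follows that $\mathcal Z^2v_e/\cosh2J_e$ is independent of $J_e$. As a function of $J_e$,
$$\mu\,v_e\tanh2J_e\ \propto\ (\sinh2J_e)^{1/4}/\mathcal Z.\tag{11}$$
This vanishes at both $0$ and $\infty$, so integration by parts has no boundary terms. Differentiating (11) gives
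$$\begin{aligned}\operatorname{div}V&:=\mu^{-1}\sum_e\partial_e(\mu v_e\tanh2J_e)=\tfrac12\sum_ev_e-V\log\mathcal Z\\&=\tfrac12\Big(\sum_{\rm horizontal}v_e-\sum_{\rm vertical}v_e\Big)-V\log z .\end{aligned}$$

Each $v_e$ is half the sum of $\xi^2$ over the four legs of its gate. Every internal leg joins a horizontal gate to a vertical one and cancels, except the legs with $k=1$ or $2n+2$, which join two horizontal gates. Call these the side legs. The top and bottom legs contribute $\Sigma_{\rm t}+\Sigma_{\rm b}+1+C^2$. By (9),
$$\operatorname{div}V=\tfrac12\Big(\sum_{\rm side\ legs}\xi^2-\Sigma_{\rm t}-\Sigma_{\rm b}+1-3C^2\Big).\tag{12}$$

*Step 4: adding the two vectors.* Side legs correspond to faces $f$ along the left and right sides. Let $Z_\pm$ be the partition function with $\sigma_L=1$ and $\sigma_R=\pm1$. Let $Z^f_\pm$ be the same with the couplings on that side flipped above $f$.

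At the leg $f$, the two vectors take the values $(Z^f_+\pm Z^f_-)/(Z_++Z_-)$, up to signs and order. Also $C=(Z_+-Z_-)/(Z_++Z_-)$. Therefore
$$\frac{\xi^2+\tilde\xi^2}{1+C^2}=\frac{(Z_+^f)^2+(Z_-^f)^2}{Z_+^2+Z_-^2}=q_f^* .$$
The last equality holds because $Z^f_\pm/Z_+$ and $Z_-/Z_+$ are the dual versions of $u$, $\tilde u$ and $C$.

Set $w_e=(v_e+\tilde v_e)/(1+C^2)$, so that $U=(V+\tilde V)/(1+C^2)$. Equations (9) and (12) give the formula for $UC$, and $\operatorname{div}U=b-M/2$. This proves (3).

With $t=u_i^2+\tilde u_i^2$, Eq. (10) gives
$$(V+\tilde V)t=4t(1-C^2-t)+16Cu_i\tilde u_i\le8t .$$
Since $UC\ge0$, it follows that $Uq_i\le8q_i$.

Finally, $C=\langle\psi_0\psi_N\rangle$, so Wick's theorem gives
$$|\partial_\kappa C|=|\xi_k\tilde\xi_{k+1}-\xi_{k+1}\tilde\xi_k|\le v_e+\tilde v_e .$$
This proves the last claim of Proposition 4. ∎

***Monotonicity.—*** We prove Lemma 5, dropping the indices $x$ and $e$. Write $u=p+C\tilde p$ and $\tilde u=\tilde p+Cp$, and put $S=2C/(1+C^2)$. The Griffiths inequalities give $p,\tilde p\ge0$. Substitution gives
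$$q=p^2+\tilde p^2+2Sp\tilde p,\qquad\rho=(1-S^2)\min(p,\tilde p)^2 .$$

We use an inequality of Lebowitz [18]. For two independent copies $\sigma,\sigma'$,
$$\big\langle(\sigma_e-\sigma'_e)(\sigma_x\sigma_R-\sigma'_x\sigma'_R)(1+\sigma_L\sigma_R\sigma'_L\sigma'_R)\big\rangle\ge0 .$$
To see this, write $\sigma'=\sigma\tau$ and apply the first Griffiths inequality at fixed $\tau$. Expanded, it reads $\partial\tilde u+C\partial u-u\,\partial C\ge0$. This inequality and its mirror image say that
$$\tilde a:=\partial\tilde p+S\partial p\ge0,\qquad a:=\partial p+S\partial\tilde p\ge0 .$$
Now
$$\partial q=2pa+2\tilde p\tilde a+2p\tilde p\,\partial S,\qquad(1-S^2)\partial p=a-S\tilde a,\qquad(1-S^2)\partial\tilde p=\tilde a-Sa .$$
With $m=\min(p,\tilde p)$, we obtain $|\partial\rho|\le2m^2\partial S+2m(a+\tilde a)\le\partial q$ almost everywhere. Also $\partial S\ge2(1-S^2)\partial C$, which gives $4\rho\,\partial C\le\partial q$. ∎

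***The posterior does not freeze.—*** We prove Proposition 7. By (5) and Proposition 6, in every rectangle under consideration,
$$\tfrac12\mathbb EW\le W\le2\,\mathbb EW\quad\text{whp}.\tag{13}$$

Let $H_r$ be the half-box of radius $r$ around the midpoint of the top side. Its *arc* is the part of its boundary off that side. Let $u_x^H$ be the probability that $x$ is connected to the arc of $H_{4\ell}$, in the FK model on $H_{4\ell}$ with couplings $J$ and wired arc. Put $W^H=\sum_{\mathcal I}(u_x^H)^2$.

The quantity $u_x^+=p+\tilde p$ is the probability that $x$ is connected to $L$ when $L$ and $R$ are identified. Hence
$$q_x\le(u_x^+)^2\le2q_x,\qquad u_x^+\le u_x^H,\qquad W\le W^H .$$

Let $O_L$ be the event that an open half-circuit in $H_{4\ell}\setminus H_{2\ell}$ is connected to $L$ within the left three quarters of the rectangle. Let $D_R$ be the event that a dual path joins top and bottom in the right quarter. Conditioning on the outermost half-circuit and its exterior gives
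$$\begin{aligned}u_x&\ge\phi_J(O_L)\,u_x^H,\\u_x-C\tilde u_x&\ge\phi_J(x\leftrightarrow L,\ L\not\leftrightarrow R)\ge\phi_J(O_L\cap D_R)\,u_x^H.\end{aligned}\tag{14}$$
The first inequality of the second line is FKG.

*Step 1: $c\le C\le1-c$ whp.* Place three copies $\Omega_1,\Omega_2,\Omega_3$ of the rectangle in a row, separated by single columns, to form a rectangle $\Omega'$. Each $\Omega_i$ is recovered by wiring the separating columns. Let $C_i$ be its crossing probability with the couplings of $\Omega'$. Define $W'$ in $\Omega'$ and $W_2$ in $\Omega_2$ using the interval $\mathcal I$ of $\Omega_2$.

A path from $\mathcal I$ to a side of $\Omega'$ must exit $\Omega_2$ and cross $\Omega_1$ or $\Omega_3$. With the two sides identified, those crossings have probabilities at most $2C_1$ and $2C_3$. Therefore
$$W'\le8(C_1+C_3)^2\,W_2 .$$

Let $\mathbb E'$ and $\mathbb E_2$ refer to the laws (1) of $\Omega'$ and $\Omega_2$. By (14), FKG and (F1), followed by mixing,
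$$\mathbb E'W'\ge c\,\mathbb E'W^H\ge c\,\mathbb E_2W^H\ge c\,\mathbb E_2W_2 .$$
By (13) and domination, $W'\ge\mathbb E'W'/2$ and $W_2\le2\,\mathbb E_2W_2$ whp in $\Omega'$. Thus $C_1+C_3>2c$ whp. FKG and reflection symmetry give
$$\mathbb P'(C_1\le c)^2\le\mathbb P'(C_1\le c,\ C_3\le c)\to0 .$$
Domination transfers this lower bound on $C_1$ to the original rectangle.

For the upper bound, duality gives
$$C^*=\frac{1-C}{1+C},\qquad\mathcal Z\propto(1+C^*)\,\mathcal Z^*\prod_e(\sinh2J_e)^{1/2},\qquad|dJ_e|=\frac{|dJ_e^*|}{\sinh2J_e^*}.$$
So $J^*$ has the law (1) of the dual rectangle, up to a density between $1/2$ and $2$. The lower bound on $C^*$ is the required upper bound on $C$.

*Step 2.* Let $o_L(J)$ be the probability of $O_L$ with the right quarter deleted. Let $C_{\rm r}(J)$ be the crossing probability of the right quarter with its cut wired. Define $o_R$ and $C_{\rm l}$ by reflection. Monotonicity gives $\phi_J(O_L\cap D_R)\ge o_L(1-C_{\rm r})$, so (14) yields
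$$\Pi\ge\tfrac14\big(o_Lo_R(1-C_{\rm l})(1-C_{\rm r})\big)^2\,W .$$
By domination and (F1), $\mathbb Eo_L$ and $\mathbb Eo_R$ are at least $c$. By FKG, $o_Lo_R\ge c'$ with probability at least $c'$, for some $c'>0$. By Step 1 and domination, $C_{\rm l},C_{\rm r}\le1-c$ whp. Together with (13), this proves $\mathbb E\Pi\ge c\,\mathbb EW$. ∎

## Supplemental Material

### Logarithmic growth of the boundary correlator

We first record two formulas for the unmeasured critical upper half-plane with free boundary.

**Lemma 8.** *Let $e\ne f$ be horizontal edges with left endpoints $z,w\in\mathbb C$, and let $x\to+\infty$ along the boundary. Then*
$$\lim_{x\to\infty}\frac{\langle\sigma_0\sigma_x;\sigma_e\rangle}{\langle\sigma_0\sigma_x\rangle}=\frac{2\operatorname{Im}z}{\pi|z|^2}+O(|z|^{-2}),\tag{15}$$
$$0\le\langle\sigma_e;\sigma_f\rangle\le\frac1{\pi^2|z-w|^2}+\frac K{|z-w|^3}+\frac K{|z-w||z-\bar w|}.\tag{16}$$

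*Proof.* This is a standard transfer-matrix calculation [17]. We include it because the constants matter.

Let $a_j(y)$ and $b_j(y)$ denote $\psi_{2j}$ and $\psi_{2j+1}$ inserted just before the horizontal gates of row $y$. Then $\sigma_e=b_j(y)a_{j+1}(y)$ and $\sigma_0\sigma_x=a_0(0)a_x(0)$. At criticality, (7) propagates a Fourier mode of $(a,b)$ through one row by
$$T(k)=\begin{pmatrix}2-e^{ik}&\sqrt2(1-e^{-ik})\\\sqrt2(1-e^{ik})&2-e^{-ik}\end{pmatrix}.$$
Its eigenvalues are $e^{\pm\epsilon(k)}$, where $\sinh(\epsilon/2)=\sin(k/2)$. The function $\epsilon$ and the spectral projections are analytic on $[0,2\pi]$. The decaying projections at the two endpoints are complementary.

The boundary condition is $a=b$, and the decaying eigenvector is never proportional to $(1,1)$. Every contraction is therefore a sum of a bulk and a reflected term. These are integrals over $[0,2\pi]$ of $e^{ik(j-j')}$ times an analytic function, times $e^{-|y-y'|\epsilon}$ or $e^{-(y+y')\epsilon}$ respectively. Two integrations by parts give their endpoint contributions, with errors of order (distance)$^{-2}$.

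The reflected term is $O(|z-\bar w|^{-1})$. The leading bulk term is a $2\times2$ matrix with eigenvalues $1/\big(\pi((y-y')\pm i(j-j'))\big)$, multiplied by $\operatorname{diag}(1,-1)$. By Wick's theorem, $\langle\sigma_e;\sigma_f\rangle$ is the absolute value of a $2\times2$ determinant of contractions. This gives (16).

Abbreviate $a_x=a_x(0)$. The relation $\langle(a_j(0)-b_j(0))a_0\rangle=2\delta_{j0}$ gives
$$\langle(a_j(y)-b_j(y))a_0\rangle=2\int_0^{2\pi}e^{ikj-y\epsilon}\frac{dk}{2\pi}=\frac{2y}{\pi(j^2+y^2)}+O(|z|^{-2}).$$
For fixed $j,y$, the contractions $\langle a_j(y)a_x\rangle$, $\langle b_j(y)a_x\rangle$ and $\langle a_0a_x\rangle$ have the same nonzero leading term of order $1/x$. That term is the jump of the decaying mode at $k=0$. By Wick's theorem, the limit in (15) is $\langle(a_{j+1}(y)-b_j(y))a_0\rangle$. Shifting $j$ by one costs $O(|z|^{-2})$. ∎

We also need mixing under a conditioning, for which we follow Kesten's argument [19]. Center the half-boxes $H_r$ at the boundary site $0$. Let $\zeta$ be a wiring of the arc of $H_{r'}$ with one marked class $\mathsf A$, and put $Q^\zeta=\phi^\zeta(\,\cdot\mid0\leftrightarrow\mathsf A)$.

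**Lemma 9.** *For $r'\ge16r$, changing $\zeta$ changes the $Q^\zeta$-probability of any configuration $\eta$ on $H_r$ by a factor at most $1+K(r/r')^c$.*

*Proof.* Up to constant factors,
$$\phi^\zeta(\eta,\,0\leftrightarrow\mathsf A)\asymp\phi^{\text{half-plane}}(\eta,\,0\leftrightarrow\text{arc of }H_{2r})\;\phi^\zeta(\text{arc of }H_{4r}\leftrightarrow\mathsf A).$$
The upper bound is mixing. For the lower bound, condition on $\eta$ and use FKG and (F1) to add half-circuits in $H_{2r}\setminus H_r$ and $H_{8r}\setminus H_{4r}$, with a path joining them. Then apply mixing. Thus the restrictions of all $Q^\zeta$ to $H_r$ are comparable.

By FKG, $H_r\setminus H_{r/2}$ contains an open half-circuit with $Q^\zeta$-probability at least $c$. On this event, the marked wiring induced on $H_{r/2}$ is determined by $\eta$. So the transition kernels for marked wirings, from radius $16r$ to radius $r/2$, share a component of mass at least $c$.

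For a fixed inner configuration, the oscillation of its probability over $\zeta$ therefore contracts by $1-c$ whenever the outer radius is multiplied by $32$. Its minimum does not decrease. The initial oscillation is at most $K$ times the minimum, and the lemma follows. ∎

*Proof of Proposition 6.* Place $x$ at the origin. Constants may now depend on $\gamma$. Consider the windows
$$\mathcal W_i=\{e^{i^2+\sqrt i}\le|z|\le e^{(i+1)^2}\},\qquad i_0\le i\le i_1,$$
where $i_0$ is a large constant and $i_1=\lfloor\sqrt{\log d}\rfloor-K$.

Let $P_i$ be the law of the record in $\mathcal W_i$ in the half-plane. Let $Q_i$ be its law conditioned on $0\leftrightarrow x'$, in the limit $x'\to\infty$. We estimate $\chi_i^2=\sum_sQ_i(s)^2/P_i(s)-1$ using
$$X=\gamma^{-1}\sum_eh_es_e,\qquad h_e=\operatorname{Im}z/|z|^2,$$
where the sum runs over horizontal edges of $\mathcal W_i$.

The logarithmic width of the window is $\Lambda=2i+1-\sqrt i$, and $\sum_eh_e^2=\frac\pi2\Lambda+O(1)$. By (15), the means of $X$ under $Q_i$ and $P_i$ differ by $\Lambda+O(1)$. By (16) and $2h_eh_f\le h_e^2+h_f^2$, the variance of $X$ under $P_i$ is at most
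$$\big(\tfrac\pi2\Lambda+K\big)\big(\tfrac2\pi(i+1)^2+K\Lambda\big).$$
Here the last term of (16) contributes at most $K\sum_eh_e^2\,\big(1+\log(e^{(i+1)^2}/\operatorname{Im}z)\big)\le K\Lambda^2$. Cauchy–Schwarz gives
$$\chi_i^2\ge\frac2i-Ki^{-3/2}.$$

Return to the rectangle. Let $u^{(i)}$ be the conditional probability of $x\leftrightarrow L$ given the records in windows $i,\dots,i_1$, with $u^{(i_1+1)}=\langle\sigma_x\sigma_L\rangle$. Bayes' rule gives
$$\big[(u^{(i)})^2\,\big|\,\text{windows }>i\big]=(u^{(i+1)})^2\sum_s\frac{Q'(s)^2}{P'(s)} .$$
Here $Q'$ and $P'$ are the conditional laws of the record in $\mathcal W_i$, with and without the condition $x\leftrightarrow L$.

Both are mixtures over boundary conditions at a radius larger than that of $\mathcal W_i$ by a factor of order $e^{\sqrt i}$. So are $Q_i$ and $P_i$. By mixing and Lemma 9, $Q'/Q_i$ and $P'/P_i$ equal $1+O(e^{-c\sqrt i})$. Jensen's inequality and iteration give
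$$[\langle\sigma_x\sigma_L\rangle_s^2]\ge\langle\sigma_x\sigma_L\rangle^2\prod_{i=i_0}^{i_1}(1-Ke^{-c\sqrt i})\Big(1+\frac2i-Ki^{-3/2}\Big)\ge c\,i_1^2\,\langle\sigma_x\sigma_L\rangle^2 .$$
By (F1), $\langle\sigma_x\sigma_L\rangle^2\ge c/d$, which proves the first claim. The second follows at $\gamma=0.38$ from $2\,\mathbb Eq_x\ge[\langle\sigma_x\sigma_L\rangle_s^2]$. ∎

### Crossings and the bulk exponent

*Proof of Theorem 3(a).* Let $G(J)\in[0,1]$ be increasing. Then $\hat G(\omega)=\mathbb E(G|\omega)$ is increasing. The probability measure $\nu=(1+\hat G-\mathbb EG)\phi$ stochastically dominates $\phi$ and has density at most $2$. Couple $\omega\sim\phi$ and $\omega'\sim\nu$ so that $\omega\le\omega'$. For every increasing event $B$,
$$\mathbb P(\omega\notin B,\ \omega'\in B)=\operatorname{Cov}(G,1_B).\tag{17}$$
For $B=\{L\leftrightarrow R\}$ this equals $\operatorname{Cov}(G,C)$. It tends to zero uniformly in $G$, because $\operatorname{Var}C\le K/\log d$. We transfer this to the crossing event $A$ of one quad.

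Fix $\varepsilon>0$. Attach polygonal corridors to the four sides of the quad, omitting small neighborhoods of its corners. Choose them at positive distance from one another. Two *primal* corridors lead from the sides to be joined to $L$ and $R$. Two *dual* corridors lead from the other sides to the top and bottom.

Let $\mathcal S$ be the set of edges outside the corridors, and put $\hat F=\phi(L\leftrightarrow R\mid\omega_{\mathcal S})$. Conditional FKG gives
$$\mathbb E\big(\hat F(\omega')-\hat F(\omega)\big)=\operatorname{Cov}(\hat G,\hat F)\le\operatorname{Cov}(G,C)\to0.\tag{18}$$

Given $\omega_{\mathcal S}$, let $\alpha$ be the conditional probability of an open path from $L$ to $R$ within the quad and the primal corridors. Define $\alpha^*$ similarly for a dual path from top to bottom through the dual corridors. If the omitted neighborhoods are small enough, there is $\delta>0$ such that, for large $d$,
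$$\phi(A,\ \alpha<\delta)\le\varepsilon,\qquad\phi(A^c,\ \alpha^*<\delta)\le\varepsilon.\tag{19}$$
Indeed, by regularity and Markov's inequality, outside an event of probability $\varepsilon$ a crossing extends a fixed distance into both corridors with conditional probability at least $1/2$. FKG and (F1) then complete it to the boundary.

Let $\mathcal N$ be the number of clusters of $\omega_{\mathcal S}$ touching both a primal and a dual corridor. It is tight by (F1). Given $\omega_{\mathcal S}$, the joint weight of the primal and dual corridors is a product multiplied by a factor in $[1,2^{\mathcal N}]$.

Resample the corridors of $\omega$ and $\omega'$ from their conditional laws under $\phi$, in a monotone coupling, starting with the primal corridors. The upper configuration joins $L$ to $R$ with probability at least $\alpha(\omega')$. Given this first stage, the lower configuration has a dual crossing with probability at least $4^{-\mathcal N(\omega)}\alpha^*(\omega)$. Hence
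$$\hat F(\omega')-\hat F(\omega)\ge4^{-\mathcal N(\omega)}\,\alpha(\omega')\,\alpha^*(\omega).$$
With (18), (19) and tightness, this gives $\limsup\mathbb P(\omega\notin A,\ \omega'\in A)\le4\varepsilon$. Thus (17) tends to zero for $B=A$.

By a union bound, (17) also tends to zero for any finite intersection $B$ of crossing events. Taking $G=\phi_J(B)$ gives $\operatorname{Var}\phi_J(B)\to0$. Every function of finitely many crossings is a linear combination of indicators of such intersections. Averaging over $J$ given $s$ completes the proof. ∎

*Proof of Theorem 3(b).* Jensen's inequality gives $[\langle\sigma_i\sigma_j\rangle_s^2]\ge\langle\sigma_i\sigma_j\rangle^2\ge c|i-j|^{-1/2}$.

For the upper bound, fix a large $m$ and a square annulus of radii $r$ and $mr$. Let $t(s)$ be its crossing probability with the posterior couplings and with both boundaries wired together. Place the annulus at the center of a square of side $10mr$.

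Let $O$ be the event that open circuits exist in both collars, of radii $(r,2r)$ and $(mr/2,mr)$. Let $A$ be the event that the annulus between the collars is crossed. Conditioning on the innermost and outermost circuits gives
$$\phi_s(A)\ge\tfrac12\,\phi_s(O)\,t(s).$$
The factor $1/2$ accounts for wiring the two circuits together.

Eight rectangle crossings ensure $O$. By part (a), (F1) and (F3), we have $\phi_s(O)\ge c$ and $\phi_s(A)\le Km^{-1/8}$ whp as $r\to\infty$, with $c,K$ independent of $m$. Hence $[t^2]\le Km^{-1/4}$ for large $r$. By mixing, this remains true on $\mathbb Z^2$ conditionally on everything outside the annulus of radii $r/2$ and $2mr$.

Surround each of $i$ and $j$ by $\log|i-j|/\log(4m)-O_m(1)$ such annuli, with disjoint enlargements. Monotonicity bounds $\langle\sigma_i\sigma_j\rangle_s=\mathbb P(i\leftrightarrow j\mid s)$ by the product of the corresponding $t(s)$. Therefore
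$$[\langle\sigma_i\sigma_j\rangle_s^2]\le K_m\,(Km^{-1/4})^{2\log|i-j|/\log(4m)}.$$
Letting $|i-j|\to\infty$ and then $m\to\infty$ proves the claim. ∎
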